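# HALF-PLANE CONDITIONS ON THE DATA AND GLOBAL OPTIMALITY IN TRACKING-TYPE CONTROL OF THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed tracking-type control of the obstacle problem in two and three dimensions, without control constraints, for a symmetric operator $A$ and an upper obstacle $\psi$ with zero boundary values. Let $y_d,u_d$ be the desired state and control, $\alpha$ the control cost, and $\omega$ the first eigenvalue of $A$. If $y_d-\psi+k(A\psi-u_d)\ge0$ for some constant $k\ge-\alpha\omega$, then the strong stationarity system has exactly one solution, the global minimizer. The known cases $y_d\ge\psi$ and $A\psi\ge u_d$ correspond to $k=0$ and $k=\infty$. This family is complete: every pointwise condition on the pair $(y_d-\psi,A\psi-u_d)$ that admits the zero pair and excludes non-global local solutions implies one of its members. For $-\alpha\omega<k<\infty$ and $A\psi-u_d$ bounded below, the regularized problems satisfy a global error bound, uniformly for large regularization parameters. Suppose in addition that the inequality has a positive margin, and that the shift in the regularization is regular and, if $k>0$, vanishes on the boundary. Then for large parameters the regularized optimality system has exactly one solution, and the semi-smooth Newton method converges to it locally superlinearly.

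**Mathematics Subject Classification.** 49K20, 49J40, 49M15, 90C26.

**Keywords and phrases.** Obstacle problem, optimal control, global optimality, error bound, semi-smooth Newton method.

## 1. Introduction, problem statement, main results

The subject of this paper is the problem

$$
\begin{cases}\min\ J=\frac12\|y-y_d\|^2+\frac\alpha2\|u-u_d\|^2\quad\text{over }u\in L^2(\Omega),\\[2pt]
\text{where } y\in H^1_0(\Omega),\quad Ay+\lambda=u,\quad y\le\psi,\quad\lambda\ge0,\quad(\lambda,y-\psi)=0.\end{cases}\tag{P}
$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, and we regard $J$ as a function of $u$. With

$$w=\psi-y,\qquad v=u-u_d,\qquad f=y_d-\psi,\qquad q=A\psi-u_d,$$

the cost and the constraint become

$$J=\tfrac12\|w+f\|^2+\tfrac\alpha2\|v\|^2,\qquad Aw=q-v+\lambda,\quad w\ge0,\quad\lambda\ge0,\quad\lambda w=0.\tag{1.1}$$

Thus $\psi,y_d,u_d$ enter only through the pair $(f,q)$.

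Kunisch and Wachsmuth [7] derived sufficient conditions for local optimality in (P), and for fast convergence of a Newton method applied to a regularization. These conditions involve the unknown adjoint state and multipliers. The class of data for which they verify them, in the case of the cost above, is Mignot's class $f\ge0$, where $J$ is convex [8]. They also show by an example that $f\ge0$ is not necessary ([7], Remark 2.13). This suggests the following question:

*Which pointwise conditions on $(f,q)$ make the first-order conditions sufficient for global optimality?*

Let $\omega$ be the first eigenvalue of $A$. Define the half-planes

$$\Pi_k=\{(\sigma,\tau):\sigma+k\tau\ge0\}\quad(k\in\mathbb R),\qquad\Pi_\infty=\{(\sigma,\tau):\tau\ge0\},$$

and consider the condition

$$(f(x),q(x))\in\Pi_k\quad\text{for a.e. }x\in\Omega.\tag{H$_k$}$$

In Section 2 we show that (H$_k$) is such a condition for every $k\in[-\alpha\omega,\infty]$. For $0<k<\infty$ it allows both $f$ and $q$ to change sign. Conversely, let $S\subset\mathbb R^2$ contain the origin and lie in none of these half-planes. Then some data with values in $S$ produce a local solution that is not global.

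The closest earlier results are the following. The case $k=0$ is due to Mignot [8]. The case $k=\infty$ is due to Christof and Wachsmuth [4], who treat the Laplacian and also allow control bounds and more general convex costs. Ahmad Ali, Deckelnick and Hinze [1] proved that a stationary point, with the multipliers $p^*,\mu^*$ introduced in Section 2.1, is globally optimal if

$$p^*\ge-\beta w^*,\qquad\mu^*\ge-\beta\lambda^*,\qquad0\le\beta\le\alpha\omega+\sqrt{\alpha^2\omega^2+\alpha}.\tag{1.2}$$

Extensions are given in [4]. Inequalities of this type are related to the existence of a multiplier for the complementarity constraint, which is studied in [2]. Criterion (1.2) refers to the solution rather than the data, and it does not yield our result for large $k$, see Remark 2.2. Finally, [3] shows in an abstract setting that uniqueness fails for some pair $(y_d,u_d)$. We know of no earlier result that joins the cases $k=0$ and $k=\infty$, or that classifies pointwise conditions.

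Sections 3 and 4 concern the regularization used in [7]:

$$\min\ J\quad\text{subject to}\quad Ay+\max{}_c(\bar\lambda+c(y-\psi))=u.\tag{P$_c$}$$

Here $c\ge1$, the shift $\bar\lambda\ge0$ is fixed, and

$$\operatorname{sgn}_c(x)=\min\{1,\max\{0,cx+\tfrac12\}\},\qquad\max{}_c(x)=\int_{-\infty}^x\operatorname{sgn}_c(t)\,dt.$$

Writing $\xi=\bar\lambda+c(y-\psi)$, the optimality system of (P$_c$) is

$$Ay+\max{}_c(\xi)=u,\qquad Ap+c\operatorname{sgn}_c(\xi)\,p=y_d-y,\qquad\alpha(u-u_d)=p.\tag{1.3}$$

For general data, passing to the limit in such systems leads to C-stationarity rather than optimality, see [9]. Let $J_c$ be the reduced cost of (P$_c$). Under (H$_k$) with $-\alpha\omega<k<\infty$, and for $q$ bounded below, we prove in Section 3 that

$$\|u-u^*\|\le C\big(\|\nabla J_c(u)\|+c^{-1/2}\big)$$

for all $u\in L^2(\Omega)$ and all large $c$, where $u^*$ is the solution of (P). This bound can fail at both end points of the range of $k$. In Section 4 we assume in addition a positive margin in (H$_k$) and impose conditions on $\bar\lambda$. We then obtain, for large $c$, unique solvability of (1.3) and the second-order condition that is a hypothesis in [7].

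### Standing assumptions

(i) $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain of class $C^{1,1}$.

(ii) $Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+a_0y$, where $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$ are uniformly elliptic and $0\le a_0\in L^\infty(\Omega)$. The associated bilinear form is $a(\cdot,\cdot)$.

(iii) $\psi\in W:=H^2(\Omega)\cap H^1_0(\Omega)$, $y_d,u_d\in L^2(\Omega)$, and $\alpha>0$.

(iv) In Sections 3 and 4, $q$ is bounded below and $0\le\bar\lambda\in L^\infty(\Omega)$.

Note that $W\subset C(\bar\Omega)$. We write $\phi^\pm=\max(\pm\phi,0)$. Let $\varphi_1>0$ be the first eigenfunction of $A$, with $\max\varphi_1=1$. All eigenfunctions belong to $C^1(\bar\Omega)$, and by Hopf's lemma $\varphi_1$ is comparable to the distance from $\partial\Omega$. Local optimality refers to the $L^2$-norm of the control.

## 2. Global optimality of stationary points

We recall some standard facts, see [7], Section 2. Each $u\in L^2(\Omega)$ determines a unique pair $(w,\lambda)\in W\times L^2(\Omega)$ in (1.1). The map $q-v\mapsto w$ is Lipschitz continuous from $H^{-1}(\Omega)$ to $H_0^1(\Omega)$, and (P) has a global solution. Since $Aw=0$ a.e. on $\{w=0\}$,

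$$v=q+\lambda\quad\text{a.e. on }\{w=0\}.\tag{2.1}$$

### 2.1. The stationarity system

For a control $u^*$ with associated $v^*,w^*,\lambda^*$, let

$$\mathcal K=\{\phi\in H_0^1(\Omega):\ \phi\ge0\text{ q.e. on }\{w^*=0\},\ (\lambda^*,\phi)=0\},$$

where q.e. means quasi-everywhere. We call $u^*$ *stationary* if

$$p^*:=\alpha v^*\in\mathcal K,\qquad\mu^*:=f+w^*-Ap^*\ \text{ satisfies }\ \langle\mu^*,\phi\rangle\ge0\ \text{ for all }\phi\in\mathcal K.\tag{2.2}$$

This is the system of strong stationarity. Every local solution satisfies it ([8]; [7], Theorem 2.7). It implies $\lambda^*p^*=0$ a.e., and

$$\langle\mu^*,\phi\rangle=(\lambda^*,\phi)=0\quad\text{if }\phi\in H^1_0(\Omega)\text{ vanishes q.e. on }\{w^*=0\}.\tag{2.3}$$

Let $u^*$ be stationary and let $u$ be any control. Put $h=u-u^*$ and $z=y-y^*=w^*-w$, so that $Az=h-\lambda+\lambda^*$. Expanding the squares and using (2.2) and (2.3) gives the familiar identity

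$$J(u)-J(u^*)=\tfrac12\|z\|^2+\tfrac\alpha2\|h\|^2+(p^*,\lambda)+\langle\mu^*,w\rangle.\tag{2.4}$$

Complementarity gives

$$(\lambda,w^*)+(\lambda^*,w)=(\lambda-\lambda^*,z)=(h,z)-a(z,z)\le\frac{\|h\|^2}{4\omega}.\tag{2.5}$$

### 2.2. Sufficiency of the half-plane conditions

For finite $k$ we set $\kappa=k/\alpha$ throughout. Note that $k\kappa\ge0$.

**Theorem 2.1.** *Let (H$_k$) hold for some $k\in[-\alpha\omega,\infty]$. Then (P) has exactly one stationary point $u^*$, and*

$$J(u)\ge J(u^*)+\tfrac12\|y-y^*\|^2+\tfrac\alpha4\|u-u^*\|^2\quad\text{for all }u\in L^2(\Omega).\tag{2.6}$$

We comment on the hypothesis before giving the proof.

**Remark 2.2.**

(i) The cost need not be convex. Along $v=q+t\varphi_1$ we have $w=t^-\varphi_1/\omega$. Hence $J$ has a concave kink at $t=0$ whenever $(f,\varphi_1)<0$.

(ii) Criterion (1.2) need not hold. Fix $0<k<\infty$ and $x_0\in\Omega$. Let $w^*(x)=\eta((x-x_0)/\varepsilon)$, where $0\le\eta\in C_c^\infty(\mathbb R^n)$ and $\max\eta=1$. Define

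$$p^*=(1+k\kappa)(A+\kappa)^{-1}w^*-kw^*,\qquad q=Aw^*+p^*/\alpha,\qquad f=-kq.$$

Then (H$_k$) holds, and $v^*=p^*/\alpha$ is stationary with $\lambda^*=\mu^*=0$. For small $\varepsilon$ both $f$ and $q$ change sign. Moreover $\|p^*+kw^*\|_{L^\infty}\to0$ as $\varepsilon\to0$. Hence (1.2) fails for small $\varepsilon$ if $k>\alpha\omega+\sqrt{\alpha^2\omega^2+\alpha}$.

The proof rests on an equation for the combination $p^*+kw^*$.

**Lemma 2.3.** *Let (H$_k$) hold with $-\alpha\omega\le k<\infty$, let $u^*$ be stationary, and put $P=p^*+kw^*$. Then*

$$(A+\kappa)P+\mu^*-k\lambda^*=G:=f+kq+(1+k\kappa)w^*.\tag{2.7}$$

*Moreover, $P\ge0$ and $\mu^*\ge k\lambda^*$.*

*Proof.* Equation (2.7) follows from (1.1), (2.2) and $kv^*=\kappa(P-kw^*)$. By (H$_k$) we have $G\ge(1+k\kappa)w^*$.

The function $P^-$ vanishes q.e. on $\{w^*=0\}$. Testing (2.7) with it, and using (2.3) and $\kappa\ge-\omega$, we obtain

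$$(w^*,P^-)\le(G,P^-)=-a(P^-,P^-)-\kappa\|P^-\|^2\le0.$$

So $P^-$ also vanishes a.e. on $\{w^*>0\}$, and $P\ge0$.

Let $0\le\phi\in H_0^1(\Omega)$ and $\phi_\varepsilon=(\phi-P/\varepsilon)^+$. Since $\lambda^*P=0$, the function $\phi-\phi_\varepsilon=\min(\phi,P/\varepsilon)$ belongs to $\mathcal K$. Therefore

$$\langle\mu^*-k\lambda^*,\phi\rangle\ge\langle\mu^*-k\lambda^*,\phi_\varepsilon\rangle\ge-a(P,\phi_\varepsilon)-\kappa(P,\phi_\varepsilon).$$

On $\{\phi_\varepsilon>0\}$ we have $P=\varepsilon(\phi-\phi_\varepsilon)$. Hence

$$a(P,\phi_\varepsilon)=\varepsilon\,a(\phi-\phi_\varepsilon,\phi_\varepsilon)\le\tfrac\varepsilon4a(\phi,\phi),\qquad0\le(P,\phi_\varepsilon)\le\tfrac\varepsilon4\|\phi\|^2.$$

Letting $\varepsilon\to0$ proves $\mu^*\ge k\lambda^*$. □

*Proof of Theorem 2.1.* A stationary point exists, and (2.6) implies its uniqueness. By (2.4) it suffices to show, for every stationary $u^*$ and every $u$, that

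$$(p^*,\lambda)+\langle\mu^*,w\rangle\ge-\tfrac\alpha4\|h\|^2.$$

*Case $0<k<\infty$.* Lemma 2.3 gives $\langle\mu^*,w\rangle\ge0$. To estimate $(p^*,\lambda)$ for large $k$, we need a better lower bound for $P$ than zero. We construct one that depends on the competitor $u$.

Since $w\ge0$ and $\lambda w=0$,

$$z^+\le w^*,\qquad\lambda z^+=\lambda w^*.$$

The set $D=\{z>0\}$ is open and contained in $\{w^*>0\}$, and $z^+\in H_0^1(D)$. Define $\zeta,Q\in H_0^1(D)$ by

$$(A+\kappa)\zeta=\lambda,\qquad(A+\kappa)Q=k\kappa z^+\quad\text{in }D,$$

and extend them by zero. If $D$ is empty, both are zero.

By (2.3) and (2.7), $(A+\kappa)P=G\ge k\kappa z^+$ in $D$. Since $P\ge0$, we have $(Q-P)^+\in H_0^1(D)$. Testing with this function shows $Q\le P$. By symmetry of $A$,

$$(P,\lambda)\ge(Q,\lambda)=k\kappa(z^+,\zeta).$$

On the other hand,

$$(w^*,\lambda)=(z^+,\lambda)=a(z^+,\zeta)+\kappa(z^+,\zeta).$$

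The terms containing $(z^+,\zeta)$ cancel in $(p^*,\lambda)=(P,\lambda)-k(w^*,\lambda)$. As $\lambda^*=0$ in $D$, we are left with

$$(p^*,\lambda)\ge-k\,a(z^+,\zeta)=-k\,a(z,\zeta)=k(\lambda-h,\zeta).$$

Finally, $(\lambda,\zeta)=a(\zeta,\zeta)+\kappa\|\zeta\|^2\ge\kappa\|\zeta\|^2$, so

$$(p^*,\lambda)\ge k\big(\kappa\|\zeta\|^2-\|h\|\|\zeta\|\big)\ge-\frac{k}{4\kappa}\|h\|^2=-\frac\alpha4\|h\|^2.$$

*Case $-\alpha\omega\le k\le0$.* Here we conclude as in [1]. Lemma 2.3 gives $p^*\ge0$, and together with (2.5),

$$\langle\mu^*,w\rangle\ge k(\lambda^*,w)\ge\frac k{4\omega}\|h\|^2\ge-\frac\alpha4\|h\|^2.$$

*Case $k=\infty$.* This is the situation of [4], and we include the short argument. By (2.1), $v\ge\lambda$ on $\{\lambda>0\}$ for every control. Since $\lambda^*v^*=0$, this forces $\lambda^*=0$. Hence $w\in\mathcal K$ and $\langle\mu^*,w\rangle\ge0$. Moreover, a.e. in $\Omega$,

$$p^*\lambda=\alpha(v-h)\lambda\ge\alpha(\lambda-h)\lambda\ge-\tfrac\alpha4h^2.\qquad\square$$

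### 2.3. Completeness of the half-plane conditions

**Theorem 2.4.** *Fix $\Omega$, $A$ and $\alpha$, and let $0\in S\subset\mathbb R^2$. The following statements are equivalent.*

(a) *For all data with $(f,q)\in S$ a.e., every local solution of (P) is global.*

(b) *For all data with $(f,q)\in S$ a.e., (P) has exactly one stationary point.*

(c) *$S\subset\Pi_k$ for some $k\in[-\alpha\omega,\infty]$.*

We need two lemmas. For the Laplacian, the first is essentially contained in [4], Theorem 3.3.

**Lemma 2.5.** *Let $u^*$ be stationary, with $p^*\ge-\beta w^*$ and $\mu^*\ge-\beta\lambda^*$ for some $\beta\ge0$. Then $J(u)\ge J(u^*)+\frac\alpha4\|u-u^*\|^2$ in a neighborhood of $u^*$.*

*Proof.* By (2.4) and (2.5) it suffices to show $(\lambda-\lambda^*,z)=o(\|h\|^2)$. Let $0<t_j=\|h_j\|\to0$. Along a subsequence, $h_j/t_j$ converges in $H^{-1}(\Omega)$. By directional differentiability ([8]; [7], Lemma 2.4), we then have $z_j/t_j\to\bar z$ in $H_0^1(\Omega)$ and $(\lambda_j-\lambda^*)/t_j\to\bar\eta$ in $H^{-1}(\Omega)$, with $\langle\bar\eta,\bar z\rangle=0$. This proves the claim. □

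**Lemma 2.6.** *Let $m>\alpha\omega$ and $\rho_0>0$. There is $\rho\in C(\bar\Omega)$ with $0\le\rho\le\rho_0$ such that, for $(f,q)=-(m\rho,\rho)$, there are two stationary points which satisfy the hypotheses of Lemma 2.5 and have different costs.*

*Proof.* Put $\omega_1=\omega$, and let $\varphi_2$ be an eigenfunction with eigenvalue $\omega_2>\omega_1$. Then $|\varphi_2|\le C\varphi_1$. Set $\rho=\rho_1+\rho_2$ with $\rho_1=t\varphi_1$ and $\rho_2=t\varepsilon\varphi_2$. For small $t,\varepsilon>0$ we have $0\le\rho\le\rho_0$.

The first point is

$$w=v=p=0,\qquad\lambda=\rho,\qquad\mu=-m\lambda.$$

It satisfies (2.2), and Lemma 2.5 applies with $\beta=m$.

The second point has $\lambda=\mu=0$ and

$$w=\sum_{i=1}^2\frac{m-\alpha\omega_i}{1+\alpha\omega_i^2}\,\rho_i,\qquad v=-\sum_{i=1}^2\frac{1+m\omega_i}{1+\alpha\omega_i^2}\,\rho_i.$$

Indeed, $Aw=q-v$ and $\alpha Av=f+w$. Since $m>\alpha\omega_1$, for small $\varepsilon$ the function $w$ dominates a positive multiple of $\varphi_1$. Hence (2.2) holds, and $|p|\le\beta w$ for some $\beta$.

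The cost of the second point minus that of the first is

$$\frac12\sum_{i=1}^2\frac{\alpha+2\alpha m\omega_i-m^2}{1+\alpha\omega_i^2}\,\|\rho_i\|^2.$$

The two numerators cannot both vanish. So the sum is nonzero for all small $\varepsilon>0$. □

*Proof of Theorem 2.4.* Theorem 2.1 gives (c)$\Rightarrow$(b). Since local solutions are stationary and a global solution exists, (b)$\Rightarrow$(a). Now suppose that (c) fails, and consider the open sector

$$B=\{(\sigma,\tau):\ \tau<0,\ \sigma<\alpha\omega\tau\}.$$

We claim that $\operatorname{conv}S$ meets $B$. Otherwise a line separates the two sets, and it passes through $0\in S\cap\bar B$. Thus a linear functional $\ell\ne0$ is nonnegative on $S$ and nonpositive on $B$. It has the form $\ell=\theta_1(\sigma-\alpha\omega\tau)+\theta_2\tau$ with $\theta_1,\theta_2\ge0$. This yields (c), a contradiction.

Hence $-\rho_0(m,1)\in\operatorname{conv}S$ for some $\rho_0>0$ and $m>\alpha\omega$. Let $(f,q)$ be the data from Lemma 2.6. By Carathéodory's theorem and $0\in S$,

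$$(f,q)(x)=\sum_{i=0}^3\theta_i(x)X_i$$

with fixed points $X_i\in S$ and continuous weights $\theta_i\ge0$ of sum one.

Partition $\Omega$ into cells $E$ of diameter at most $1/j$, and split each cell into four sets of measures $\int_E\theta_i$. Let $(f_j,q_j)$ equal $X_i$ on the $i$-th set. These pairs take values in $S$. They converge to $(f,q)$ weakly in $L^2(\Omega)^2$, hence strongly in $H^{-1}(\Omega)^2$. They are realized by the data $u_d=0$, $\psi=A^{-1}q_j$, $y_d=\psi+f_j$.

Up to an additive constant, the cost is

$$I(v)=\tfrac12\|w\|^2+(f,w)+\tfrac\alpha2\|v\|^2.$$

Let $I_j$ be the corresponding functional for $(f_j,q_j)$. The Lipschitz dependence of $w$ on $q-v$ shows that $I_j\to I$ uniformly on bounded subsets of $L^2(\Omega)$.

Label the two points of Lemma 2.6 so that $I(\hat v)>I(\check v)$. Choose a closed ball around $\hat v$ on which the growth estimate of Lemma 2.5 holds. By weak lower semicontinuity, $I_j$ has a minimizer $v_j$ on this ball. Uniform convergence and the growth estimate imply $v_j\to\hat v$. So $v_j$ is a local solution for large $j$. It is not global, because

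$$\lim I_j(v_j)=I(\hat v)>I(\check v)=\lim I_j(\check v).$$

Thus (a) fails. □

## 3. A global error bound for the regularized problems

In Sections 3.1 and 3.2 we assume (H$_k$) with $-\alpha\omega<k<\infty$, and $u^*$ denotes the solution of (P). Constants $C$ may depend on the data, on $k$ and on $\bar\lambda$, but not on $c$ or $u$.

### 3.1. Estimates for the regularized equation

Given any $u\in L^2(\Omega)$, let $y=\psi-w$ now be its regularized state. Set

$$\xi=\bar\lambda-cw,\qquad\lambda=\max{}_c(\xi),\qquad s=\operatorname{sgn}_c(\xi),\qquad L=A+cs,\qquad R=(L+\kappa)^{-1}.$$

Since $\kappa>-\omega$, the operator $R$ is self-adjoint on $L^2(\Omega)$, preserves nonnegativity, and has norm at most $(\omega+\kappa)^{-1}$.

The functional $J_c$ is continuously differentiable. With $e=\lambda+csw$, the state equation, the adjoint state $p$ and the gradient $r$ are given by

$$Lw=q-v+e,\qquad Lp=f+w,\qquad r:=\nabla J_c(u)=\alpha v-p.\tag{3.1}$$

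**Lemma 3.1.** *Let $\nu=1+\|u\|$, and let $(\hat w,\hat\lambda)$ solve the constraint in (1.1) for the same control $u$. Then*

$$\|\lambda\|+c\|w^-\|+\|w\|+\|p\|_{L^\infty}\le C\nu,\qquad(\lambda,w)\le C\nu/c,\tag{3.2}$$

$$e\ge0,\qquad\|L^{-1}e\|+\|Re\|\le C/c,\tag{3.3}$$

$$\|w-\hat w\|\le C\big(\nu/c+\|r\|/\sqrt c\big).\tag{3.4}$$

*If $r=0$, then also $w\ge-C\nu/c$ in $\Omega$.*

*Proof.* Put $\Lambda=\|\bar\lambda\|_{L^\infty}+\frac12$. The definition of $\max_c$ gives

$$cw^-\le\lambda\le\Lambda+cw^-,\qquad\lambda=s=0\ \text{ on }\{w\ge\Lambda/c\}.$$

Testing $Aw=q-v+\lambda$ with $w^-$ yields $c\|w^-\|\le\|v-q\|$. Together with $|p|\le A^{-1}|f+w|$, these facts give (3.2).

A direct computation shows

$$e=s\bar\lambda+\frac{s(1-s)}{2c}.\tag{3.5}$$

Hence $0\le e\le\Lambda s\le L(\Lambda/c)$, and the maximum principle gives $0\le L^{-1}e\le\Lambda/c$. Since $Re=(I-\kappa R)L^{-1}e$, we obtain (3.3).

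We have $A(w-\hat w)=\lambda-\hat\lambda$. Testing with $(w-\hat w-\Lambda/c)^+$ gives $w\le\hat w+\Lambda/c$, as in [7], Lemma 3.2.

For the opposite bound put $M=\|p\|_{L^\infty}/\alpha+\|q^-\|_{L^\infty}$ and $\phi=(\hat w-w-M/c)^+$. Where both $\phi$ and $\hat\lambda$ are positive, we have $\hat w=0$. There $\lambda\ge-cw=M+c\phi$, and (2.1) gives $\hat\lambda\le M+|r|/\alpha$. Elsewhere $(\hat\lambda-\lambda)\phi\le0$. Consequently

$$a(\phi,\phi)\le(\hat\lambda-\lambda,\phi)\le\int_\Omega\big(|r|\phi/\alpha-c\phi^2\big)^+\le\frac{\|r\|^2}{4\alpha^2c}.$$

Since $M\le C\nu$, this proves (3.4) and the last assertion. □

### 3.2. The error bound

**Theorem 3.2.** *Let (H$_k$) hold with $-\alpha\omega<k<\infty$, let $q$ be bounded below, and let $0\le\bar\lambda\in L^\infty(\Omega)$. There are $C$ and $c_0$ such that*

$$\|u-u^*\|^2+|J_c(u)-J(u^*)|\le C\Big(\|\nabla J_c(u)\|^2+\frac1c\Big)\tag{3.6}$$

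*for all $c\ge c_0$ and all $u\in L^2(\Omega)$.*

*Proof.* We follow the proof of Theorem 2.1, now with $u^*$ as the competitor. Put

$$h=u^*-u,\qquad z=w-w^*,\qquad\Xi=\lambda^*+csw^*\ge0,\qquad\zeta=R\,\Xi\ge0.$$

The symbol $\mathcal O$ stands for terms bounded in modulus by $C\nu^2/c$. We have $Az=h-\lambda^*+\lambda$, that is,

$$Lz=h+e-\Xi.\tag{3.7}$$

Hence $\zeta=R(h+e+\kappa z)-z$, and

$$\|\zeta\|\le C(\|h\|+\|z\|+1/c)\le C\nu.\tag{3.8}$$

By (3.3), $(p,e)=(f+w,L^{-1}e)=\mathcal O$. Expanding the cost and using (3.1) and (3.7), we find

$$J(u^*)-J_c(u)=\tfrac12\|z\|^2+\tfrac\alpha2\|h\|^2+(r,h)+(p,\Xi)+\mathcal O.\tag{3.9}$$

We estimate $(p,\Xi)$. By (3.1), the function $P=p+kw$ satisfies

$$(L+\kappa)P=f+kq+(1+k\kappa)w+ke-\kappa r.$$

Multiplying by $\zeta$ and using (H$_k$), (3.2) and (3.8) gives

$$(P,\Xi)\ge k\kappa(w^+,\zeta)+k(e,\zeta)-\kappa(r,\zeta)+\mathcal O.$$

Since $\Xi=(L+\kappa)w^*+\lambda^*-(A+\kappa)w^*$, estimate (3.3) implies

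$$(e,\zeta)=(e,w^*)+\big(Re,\lambda^*-(A+\kappa)w^*\big)=(e,w^*)+\mathcal O.$$

Also $(w,\Xi)=(w^+,\lambda^*)+(e-\lambda,w^*)+\mathcal O$. The terms containing $(e,w^*)$ cancel in $(p,\Xi)=(P,\Xi)-k(w,\Xi)$, and therefore

$$(p,\Xi)\ge T-\kappa(r,\zeta)+\mathcal O,\qquad T:=k\kappa(w^+,\zeta)-k(w^+,\lambda^*)+k(\lambda,w^*).\tag{3.10}$$

We claim that

$$T\ge-\tfrac\alpha4\|h\|^2+\mathcal O.\tag{3.11}$$

Suppose first that $k>0$. Let $\chi$ be the indicator function of $\{z>0\}$, and set $\zeta_1=R(\chi\lambda^*)$. Then $0\le\zeta_1\le\zeta$, $z^+\le w^+$ and $\lambda^*z^+=\lambda^*w^+$. Thus

$$T\ge k(z^+,\kappa\zeta_1-\chi\lambda^*)=-k(z^+,L\zeta_1).$$

Kato's inequality [6] gives $(z^+,L\zeta_1)\le(\chi Lz,\zeta_1)$. It follows here by multiplying $Lz$ by $\zeta_1\min(z^+/\varepsilon,1)$ and letting $\varepsilon\to0$. By (3.7), $Lz\le h+e-\lambda^*$, so

$$T\ge k\big((\chi\lambda^*,\zeta_1)-\|h\|\|\zeta_1\|-(e,\zeta_1)\big).$$

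Here $(\chi\lambda^*,\zeta_1)=((L+\kappa)\zeta_1,\zeta_1)\ge\kappa\|\zeta_1\|^2$ and $(e,\zeta_1)=(Re,\chi\lambda^*)=\mathcal O$. Minimizing over $\|\zeta_1\|$ gives (3.11).

If $k\le0$, then $T\ge k[(w^+,\lambda^*)+(\lambda,w^*)]$. By (3.2),

$$(w^+,\lambda^*)+(\lambda,w^*)=(h,z)-a(z,z)+(\lambda,w)+(w^-,\lambda^*)\le\frac{\|h\|^2}{4\omega}+\mathcal O.$$

Since $|k|<\alpha\omega$, (3.11) follows again.

Combining (3.8)–(3.11) with Young's inequality yields

$$J_c(u)-J(u^*)+\tfrac\alpha8\|h\|^2\le C\big(\|r\|^2+\nu^2/c\big).$$

On the other hand, optimality of $u^*$ and (3.4) give

$$J(u^*)-J_c(u)\le J(u)-J_c(u)\le C\nu\|w-\hat w\|\le C\big(\|r\|^2+\nu^2/c\big).$$

So the left-hand side of (3.6) is at most $C(\|r\|^2+\nu^2/c)$. Finally $\nu^2\le C+2\|h\|^2$, and the term $\|h\|^2/c$ can be absorbed for large $c$. □

**Remark 3.3.** Under the assumptions of Theorem 3.2, every solution of (1.3) lies within $Cc^{-1/2}$ of $u^*$. Inexact solutions converge to $u^*$ as $c\to\infty$ whenever their gradients tend to zero, however slowly. Moreover, (3.6) is a Polyak–Łojasiewicz inequality up to an error of order $1/c$. Along the flow $\dot u=-\nabla J_c(u)$, from any initial control, it gives

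$$J_c(u(t))-J(u^*)\le e^{-t/C}\,|J_c(u(0))-J(u^*)|+C/c.$$

### 3.3. The two end points

**Proposition 3.4.** *The conclusion of Theorem 3.2 fails in general for $k=\infty$ and for $k=-\alpha\omega$. For $k=\infty$, strict local solutions of (P$_c$) can converge to a point that is not locally optimal for (P).*

*Proof.* For $k=\infty$ take $A=-\Delta+1$, $\psi=u_d=0$, $y_d=-1$, and a constant shift $\bar\lambda>\frac12+\frac1\alpha$. The linear system

$$(A+c)y_c=u_c-\bar\lambda,\qquad(A+c)p_c=-1-y_c,\qquad p_c=\alpha u_c$$

is solvable, since it is the optimality system of a strongly convex quadratic problem. The maximum principle gives

$$(c+1)\|y_c\|_{L^\infty}\le\|u_c\|_{L^\infty}+\bar\lambda,\qquad\alpha(c+1)\|u_c\|_{L^\infty}\le1+\|y_c\|_{L^\infty}.$$

Hence $\limsup c\|u_c\|_{L^\infty}\le1/\alpha$, and for large $c$

$$\bar\lambda+cy_c\ge\frac{\bar\lambda-c\|u_c\|_{L^\infty}}{c+1}>\frac1{2c}.$$

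In this range $\max_c$ is the identity. So (P$_c$) coincides with the quadratic problem near $u_c$, and $u_c$ is a strict local solution. We have $u_c\to0$, whereas $J(-t\varphi_1)<J(0)$ for small $t>0$.

For $k=-\alpha\omega$ take $q=-\varphi_1$ and $f=-\alpha\omega\varphi_1$. As in Lemma 2.6, the point $v^*=0$ is stationary, so it is the solution. Fix $\varepsilon>0$ and let $v=-(1+\varepsilon\omega)\varphi_1$. The regularized state satisfies $w\ge\varepsilon\varphi_1$. Hence $\lambda$ and $s$ vanish outside $\{\varepsilon\varphi_1<\Lambda/c\}$.

Since $\lambda\le\Lambda$ and $|p|\le A^{-1}|f+w|\le C\varphi_1$, both $\lambda$ and $csp$ tend to zero in $L^2(\Omega)$ as $c\to\infty$. It follows that

$$w\to\varepsilon\varphi_1,\qquad\nabla J_c(u)\to-\varepsilon(\alpha\omega+\omega^{-1})\varphi_1.$$

But $\|u-u^*\|\ge\|\varphi_1\|$, which contradicts (3.6) for small $\varepsilon$. □

## 4. Semi-smooth Newton method: unique solvability and convergence

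Write (1.3) as $F(y,u,p)=0$, where $F:W\times L^2(\Omega)\times W\to L^2(\Omega)^3$. Let $\operatorname{sgn}_c'$ equal $c$ on $[-\frac1{2c},\frac1{2c}]$ and zero elsewhere. The map $F$ is Newton differentiable ([7], proof of Theorem 4.1), with derivative

$$G_F(y,u,p)(z,h,\pi)=\big(Lz-h,\ \ L\pi+(1+b)z,\ \ \alpha h-\pi\big),\qquad b=c^2\operatorname{sgn}_c'(\xi)\,p.$$

Here $\xi$ and $L$ are formed from $y$ as before.

In [7], superlinear convergence is proved under two hypotheses on the solution. One is a second-order condition, called Assumption 2 there. The other is that $\{|\xi_c|=\frac1{2c}\}$ has measure zero. We replace both by conditions on the data.

**Theorem 4.1.** *Let $q$ be bounded below, and let $f+kq\ge\delta$ for constants $\delta>0$ and $k\in(-\alpha\omega,\infty)$. Let $0\le\bar\lambda\in H^2(\Omega)$ with $A\bar\lambda\in L^\infty(\Omega)$. If $k>0$, assume also that $\bar\lambda=0$ on $\partial\Omega$. Then the following holds for all sufficiently large $c$.*

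(a) *System (1.3) has exactly one solution $(y_c,u_c,p_c)$, and $u_c$ is the global solution of (P$_c$).*

(b) *If $\|y-y_c\|_{L^\infty}\le\frac12c^{-2}$ and $\|p-p_c\|_{L^\infty}\le c^{-2}$, then*

$$\|z\|^2+\alpha\|h\|^2+(bz,z)\ge\tfrac\alpha2\|h\|^2\quad\text{for all }h\in L^2(\Omega),\ z=L^{-1}h.\tag{4.1}$$

*In particular, Assumption 2 of [7] holds.*

(c) *The semi-smooth Newton method for $F=0$ converges locally superlinearly to $(y_c,u_c,p_c)$.*

The main step is to show that $p_c$ is almost nonnegative on the set where $\max_c$ has curvature.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, let $c$ be sufficiently large and let $(y_c,u_c,p_c)$ be any solution of (1.3). Put $N_c=\{|\xi_c|\le1/c\}$. If $0\le\theta\le c^3\chi_{N_c}$ and $\|p-p_c\|_{L^\infty}\le c^{-2}$, then*

$$(\theta p,z^2)\ge-\frac Cc\|z\|_{H_0^1}^2\quad\text{for all }z\in H_0^1(\Omega).$$

*The constant $C$ and the threshold for $c$ do not depend on the solution.*

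*Proof.* Theorem 3.2 gives $\|u_c\|\le C$, and then Lemma 3.1 gives $w_c\ge-C/c$. Define

$$\tilde w=w_c-\bar\lambda/c=-\xi_c/c,\qquad\tilde P=p_c+k\tilde w.$$

Let $L$ and $s$ be formed from $y_c$. By (3.1) and (3.5), for large $c$,

$$(L+\kappa)\tilde P=f+kq+w_c+k\kappa\tilde w+\frac kc\Big(\frac{s(1-s)}2-A\bar\lambda\Big)\ge\frac\delta2.$$

On $\partial\Omega$ we have $\tilde P=-k\bar\lambda/c\ge0$. Since $(L+\kappa)\varphi_1\le2c$ for large $c$, the maximum principle gives $\tilde P\ge\delta\varphi_1/(4c)$.

On $N_c$ we have $|\tilde w|\le c^{-2}$. With $K=|k|+1$ it follows that

$$c^3p\ge\frac\delta4c^2\varphi_1-Kc\ge-\frac{16K^3}{\delta^2c\,\varphi_1^2}\quad\text{on }N_c.$$

For the last inequality, note that the middle expression is always at least $-Kc$, and is negative only if $c\varphi_1<4K/\delta$. Hardy's inequality $\|z/\varphi_1\|\le C\|z\|_{H_0^1}$ completes the proof. □

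*Proof of Theorem 4.1.* A global solution of (P$_c$) exists by the direct method, and it satisfies (1.3). Let $(y_c,u_c,p_c)$ be any solution of (1.3).

We begin with (b). If $\|y-y_c\|_{L^\infty}\le\frac12c^{-2}$, then $\{|\xi|\le\frac1{2c}\}\subset N_c$. Thus Lemma 4.2 applies with $\theta=c^2\operatorname{sgn}_c'(\xi)$. Since $\|L^{-1}h\|_{H_0^1}\le C\|h\|$, inequality (4.1) follows for large $c$.

For (a), fix a large $c$. The regularized state depends Lipschitz continuously on the control, from $L^2(\Omega)$ to $H_0^1(\Omega)\cap L^\infty(\Omega)$, with a constant independent of $c$. Choose $\varrho>0$, independent of the solution, such that $\|h\|\le\varrho$ implies $\|z\|_{L^\infty}\le\frac12c^{-2}$, where now $h=u-u_c$ and $z=y-y_c$. Taylor's formula then gives

$$\max{}_c(\xi)-\max{}_c(\xi_c)-c\operatorname{sgn}_c(\xi_c)z=\tfrac12\theta z^2,\qquad0\le\theta\le c^3\chi_{N_c}.$$

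By (1.3) and Lemma 4.2, for $\|h\|\le\varrho$,

$$J_c(u)-J_c(u_c)=\tfrac12\|z\|^2+\tfrac\alpha2\|h\|^2+\tfrac12(\theta p_c,z^2)\ge\tfrac\alpha4\|h\|^2.\tag{4.2}$$

This holds at every critical point of $J_c$. Hence distinct critical points are more than $\varrho$ apart.

To see that there is only one, consider the flow $\dot u=-\nabla J_c(u)$. It exists for all positive times, because $\nabla J_c$ is Lipschitz continuous on bounded sets and $J_c$ has bounded sublevel sets. On each trajectory there are times $t_j\to\infty$ with $r(t_j)=\nabla J_c(u(t_j))\to0$. Since $u=u_d+(p+r)/\alpha$ and $p$ is bounded in $H_0^1(\Omega)$, a subsequence of $u(t_j)$ converges to a critical point. So every trajectory enters one of the open sets

$$U(u_c)=\{u:\ \|u-u_c\|<\varrho,\ J_c(u)<J_c(u_c)+\alpha\varrho^2/16\}.$$

By (4.2), $U(u_c)$ lies in the ball of radius $\varrho/2$ around $u_c$. These sets are therefore forward invariant and pairwise disjoint. Grouping initial values according to the set that their trajectory enters partitions $L^2(\Omega)$ into nonempty open sets, one for each critical point. Since $L^2(\Omega)$ is connected, (a) follows.

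For (c), consider $G_F(y,u,p)(z,h,\pi)=(r_1,r_2,r_3)$ with $(y,p)$ as in (b). Eliminating $z$ and $\pi$ gives

$$\big(\alpha+L^{-1}(1+b)L^{-1}\big)h=r_3+L^{-1}r_2-L^{-1}(1+b)L^{-1}r_1.$$

By (4.1), the operator on the left is coercive with constant $\alpha/2$. For fixed $c$, both $\|b\|_{L^\infty}$ and the norm of $L^{-1}:L^2(\Omega)\to W$ are uniformly bounded. Hence $G_F$ has uniformly bounded inverses near the solution. Together with Newton differentiability, this implies local superlinear convergence ([5], Theorem 1.1). □

Under the assumptions of Theorem 4.1, a solution of (1.3) with large $c$ is therefore always the global solution of (P$_c$), and it lies within $Cc^{-1/2}$ of the global solution of (P). Theorem 4.1 includes the shift $\bar\lambda=0$. For $k>0$ it does not include positive constant shifts, for which we have proved only the error bound of Theorem 3.2. Non-symmetric operators and control constraints are not covered by our arguments.
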